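# The Price of Replacing Expert Context with Online Episodes in Offline Meta Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline meta-reinforcement learning methods adapt well from *expert context*: $n$ episodes of the test task's own behavior policy. They often fail on episodes that they collect themselves. Wang et al. (2023) traced this to a transition-reward distribution shift, filtered online episodes by return, and suggested from experiments that expert context may be unnecessary. We prove a general form of this suggestion and find its cost.

We give a black-box reduction that turns any learner using expert context into an online method. If one task-independent policy covers the episodes of the behavior and adapted policies within a factor $C$, then $O(nC\log(2C)/\varepsilon^2)$ online episodes lose at most $\varepsilon$ in expected return.

We then fix any finite shared dynamics and any finitely supported distributions of behavior and adapted policies. We study the loss after $N$ episodes, in the worst case over episode-level rewards, side observations and learners. As $n\to\infty$, adaptation gains nothing while $N/n$ is below a coverage coefficient. Above it, one convex program bounds the loss on both sides. When also $N/n\to\infty$, the optimal loss is $(1+o(1))\sqrt{I\Gamma n/(2N)}$, where $I$ is the information in one demonstration and $\Gamma$ is an explicit variance.

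The reduction calls the learner exponentially often in $n$. We prove that black-box methods cannot avoid this.

## 1. Introduction

An agent that has studied many related tasks should need little experience to solve a new one. Offline meta-reinforcement learning (offline meta-RL) pursues this goal using logged data, usually collected by a separate behavior policy in each task.

FOCAL (Li et al., 2021) and MACAW (Mitchell et al., 2021) adapt from logged episodes of the test task. Such expert context is seldom available for a new task. Online episodes are a poor substitute, because their rewards and transitions are distributed differently from anything seen in training.

Wang et al. (2023) formalized this *transition-reward distribution shift* and proposed IDAQ, which keeps the online episodes that have high return. IDAQ matched expert-context baselines on Meta-World. Its analysis assumes that in-distribution episodes have higher returns and that some training task is close to the test task. The authors left open how to recognize in-distribution episodes of low return and how to treat gradient-based learners. Behind these lies a basic question: **how many online episodes does it take to replace expert context?**

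Consider a robot that enters a new room in each episode and opens one of $v$ doors. The expert's door always pays, and each other door pays half of the time. A successful random episode used the expert's door with probability only $2/(v+1)$. A context of $n$ successes is therefore almost never an expert context.

Still, about $nv$ random episodes contain $n$ expert episodes. The robot cannot recognize them one by one. It can, however, give every subset to its learner and evaluate all the resulting policies on one further batch of episodes. The quantity to measure is the return of the *policy that a context induces*.

We turn this observation into an algorithm and show in what sense it is optimal.

1. **A general reduction (Theorem 1).** For any tasks, behavior policies and learner, we bound the gap between online and expert-context performance in terms of policy likelihood ratios. The bound is non-asymptotic. It covers gradient-based learners and data of any quality.

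2. **The optimal price (Theorems 2 and 3).** For each choice of shared dynamics and of distributions of behavior and adapted policies, we study the worst-case gap. As $n\to\infty$, we identify a burn-in during which adaptation is useless, and the exact leading constant for large $N/n$. The lower bounds hold even for an agent that knows the task distribution. Corollary 1 treats task-dependent dynamics for deterministic policies.

3. **No cheap universal filter (Proposition 1).** Every black-box method needs exponentially many calls to the learner on some problem.

The likelihood ratios concern whole episodes and can be exponential in the horizon. Our lower bounds show that this is unavoidable when rewards may depend on the whole episode.

## 2. Notations and Preliminaries

All sets are finite and logarithms are natural. Proofs are in Appendix A.

### 2.1 Standard Meta-RL

An episode is $\tau=(o_0,a_0,\dots,a_{H-1},o_H)$, where the observations contain states and rewards. Its return is $R(\tau)\in[0,1]$. Tasks and policies may depend on the history within an episode. This includes finite-horizon MDPs, and every such task is an MDP on histories.

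Write $\pi(\tau)$ for the product of the action probabilities of a policy $\pi$ along $\tau$. Write $M_\kappa(\tau)$ for the product of the observation probabilities in task $\kappa$. Running $\pi$ in $\kappa$ produces $\tau$ with probability $M_\kappa(\tau)\pi(\tau)$, and has expected return $J_\kappa(\pi)$. The vectors $(\pi(\tau))_\tau$ form a convex polytope, so mixtures of policies are policies.

### 2.2 Offline Meta-RL

Each task $\kappa\sim p(\kappa)$ has a behavior policy $\mu_\kappa$. Any randomness in the choice of this policy is absorbed into $\kappa$. An **expert context** $\boldsymbol c$ consists of $n$ independent episodes of $\mu_\kappa$ in $\kappa$. We keep this name although $\mu_\kappa$ need not be good.

Meta-training produces a **learner** $\mathbb A$, which is any map from $n$-tuples of episodes to policies. Its performance with expert context is
$$J_{\rm off}=\mathbb E\,J_\kappa(\mathbb A(\boldsymbol c)).$$
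Its output on other inputs may be arbitrarily bad. A **problem** consists of the task distribution, the behavior policies and the learner.

### 2.3 Online Adaptation

An online agent runs $N$ episodes in $\kappa\sim p(\kappa)$, choosing its policies adaptively, and outputs a policy $\hat\pi$. It receives no expert context. Its performance is $J_{\rm on}=\mathbb E\,J_\kappa(\hat\pi)$.

## 3. Theory: The Price of Giving Up Expert Context

### 3.1 Measuring the Distribution Shift

We use three task-independent policies: $\pi_c$ collects contexts, $\pi_e$ collects evaluation data, and $\pi_b$ is a baseline.

**Definition 1 (Shift statistics).** Let $\kappa\sim p(\kappa)$, let $\tau$ be an episode of $\mu_\kappa$ in $\kappa$, and let $\psi=\mathbb A(\boldsymbol c)$ for an expert context of $\kappa$. With $0/0=0$, define
$$\rho=\frac{\mu_\kappa(\tau)}{\pi_c(\tau)},\qquad I(\pi_c)=\mathbb E\ln\rho,$$
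$$S(\pi_e)=\mathbb E\sum_{\tau'}M_\kappa(\tau')\frac{\psi(\tau')^2}{\pi_e(\tau')},\qquad 
\Gamma(\pi_e,\pi_b)=\mathbb E\sum_{\tau'}M_\kappa(\tau')\frac{(\psi(\tau')-\pi_b(\tau'))^2}{\pi_e(\tau')}.$$

The variable $\rho$ is the likelihood ratio between the offline and online laws of $(\kappa,\tau)$. The dynamics cancel, so it can be computed from logged action probabilities. Behavior cloning on the pooled data distribution minimizes $I(\pi_c)$. The quantities $S$ and $\Gamma$ measure how hard it is to evaluate the adapted policy.

### 3.2 Online Episodes Can Replace Expert Context

**Theorem 1.** *Fix any problem, integers $k\ge n$ and $N_1,N_2\ge1$, and $\gamma\in(0,1]$ such that $C:=N_1/((1+\gamma)k)\ge1$. Put*
$$D=n\Big(I(\pi_c)+\gamma+\frac nk\Big)+1,\qquad \delta=n\Pr[\rho>C]+e^{-\gamma^2k/4}.$$
*Algorithm 1 uses $N_1+N_2$ episodes. With the scores of Section 4.2, it has the following guarantees.*

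*(i) For every learner,*
$$J_{\rm off}-J_{\rm on}\le\sqrt{\frac{2S(\pi_e)D}{N_2}}+\delta .$$

*(ii) If $\pi_b$ and all outputs of $\mathbb A$ are at most $B\pi_e$ on every episode, then*
$$J_{\rm off}-J_{\rm on}\le\sqrt{\frac{\Gamma(\pi_e,\pi_b)D}{2N_2}}+\frac{BD}{N_2}+2\delta .$$

For example, suppose that $\mu_\kappa\le C\pi$ and $\mathbb A(\boldsymbol c)\le C\pi$ almost surely, for one policy $\pi$ and an integer $C$. Then $I(\pi)\le\ln C$ and $S(\pi)\le C$. Taking $\gamma=1$ and $k=n+\lceil4\ln(2/\varepsilon)\rceil$ gives a gap of at most $\varepsilon$ after
$$O\big(nC\log(2C)/\varepsilon^2\big)$$
episodes.

No term depends on the number of tasks or on the distance to a training task. Whatever generalization the learner achieves with expert context carries over to online adaptation.

### 3.3 The Optimal Price

We now fix the reward-free statistics of a problem and ask for the best guarantee that they permit.

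**Definition 2 (Profile).** A profile consists of dynamics $M$ for reward-free episodes $y$ and two finitely supported distributions $\nu_b,\nu_a$ over policies. A problem *has this profile* if its episodes have the form $(x,y,R)$ and the following hold.

- The side observation $x$ is seen before acting and has a task-independent law.
- The sequence $y$ is generated by $M$ and the agent's actions.
- The reward $R\in[0,1]$ arrives at the end, with any law depending on $(\kappa,x,y)$.
- For a random task, expert context and fresh $x$, the policy $\mu_\kappa(\cdot\mid x)$ has law $\nu_b$, and $\mathbb A(\boldsymbol c)(\cdot\mid x)$ has law $\nu_a$.

The **price** of the profile is
$$\Delta(n,N)=\sup_{\text{problems with this profile}}\ \Big(J_{\rm off}-\sup_{\text{agents}}J_{\rm on}\Big).$$
The agent may depend on the problem. In particular, it may be Bayes-optimal.

Write $\langle g\rangle=\sum_yM(y)g(y)$, summing over $y$ with $M(y)>0$. Let $\mu\sim\nu_b$ and $\psi\sim\nu_a$ have means $\bar\mu$ and $\bar\psi$, and put $\sigma(y)^2=\operatorname{Var}\psi(y)$. Define
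$$I=\mathbb E\Big\langle\mu\ln\frac\mu{\bar\mu}\Big\rangle,\qquad \Gamma=\inf_\pi\Big\langle\frac{\sigma^2}{\pi}\Big\rangle,\qquad \Delta_0=\min_\pi\tfrac12\,\mathbb E\langle|\psi-\pi|\rangle .$$
Thus $I$ is the information that one demonstration carries about its behavior policy. The number $\Delta_0$ is the worst-case loss without adaptation. A backward recursion computes $\Gamma$ (Lemma 3).

With $y\sim M\mu$, define the coverage coefficients
$$C_\alpha=\inf\{C:\ \Pr[\mu(y)>C\pi(y)]\le\alpha\text{ for some policy }\pi\}.$$
Finally, for a function $f(\psi,y)$ let
$$A(f)=\mathbb E\langle\psi f\rangle-\max_\pi\mathbb E\langle\pi f\rangle,\qquad T(f)=\max_\pi\mathbb E\langle\pi f^2\rangle,$$
and consider the convex program
$$\Phi(t)=\max\{A(f):\ |f|\le\tfrac12,\ T(f)\le t\}.$$
Under mean rewards $\frac12+f$, the quantity $A(f)$ is the advantage of playing $\psi$. The quantity $T(f)$ limits what one online episode reveals about it.

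**Theorem 2.** *Fix a profile with $I,\Gamma>0$. Let $n\to\infty$ and $N/n\to r\in[0,\infty]$.*

*(i) If $r<C_0$, then $\Delta(n,N)\to\Delta_0$.*

*(ii) If $C_0<r<\infty$, then*
$$\Phi\Big(\frac I{4r}\Big)-o(1)\ \le\ \Delta(n,N)\ \le\ 2\,\Phi\bigg(\frac{I+1+\ln\frac{r+C_0}{r-C_0}}{r-C_0}\bigg)+o(1).$$
*When $I\ge1$ and $r\ge3C_0$, the two limiting bounds are within a factor of $9$.*

*(iii) If $r=\infty$, then*
$$\Delta(n,N)=(1+o(1))\sqrt{\frac{I\,\Gamma\,n}{2N}} .$$
*Algorithm 1 attains this using only the profile and calls to the learner.*

For a small loss $\varepsilon$, one demonstration is therefore worth $I\Gamma/(2\varepsilon^2)$ online episodes in the worst case. To first order, full knowledge of the task distribution gives no better worst-case guarantee than access to the frozen learner.

The burn-in also holds for small $n$.

**Theorem 3.** *For every profile, all integers $n,N,k\ge1$ and every $\alpha\in(0,1)$,*
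$$\Delta_0\ \ge\ \Delta(n,N)\ \ge\ \Delta_0-\Pr[\mathrm{Bin}(n,\alpha)<k]-\Pr[\mathrm{Bin}(N,\beta)\ge k],$$
*where $\beta=\min\{1,\alpha/C_\alpha\}$.*

With $k=1$ and $\alpha=a/n<1$, the lower bound is at least $\Delta_0-e^{-a}-aN/(nC_{a/n})$. The burn-in is thus governed by the worst-covered fraction of the demonstrations, of order $1/n$. This explains the term $n\Pr[\rho>C]$ in Theorem 1.

### 3.4 Task-Dependent Transitions

Let $P$ be any distribution of reward-free episodes. Let $\pi_P$ be its behavior-cloning policy, which draws each action from its conditional law under $P$. Define
$$I_P=\mathbb E_P\ln\frac1{\pi_P(y)},\qquad \Gamma_P=\inf_\pi\mathbb E_P\frac{1-\pi_P(y)}{\pi(y)},\qquad G_P=\inf_\pi\mathbb E_P\frac1{\pi(y)} .$$

Consider all problems with episodes $(x,y,R)$ whose dynamics may depend on both $\kappa$ and $x$. Require that the behavior policies and the policies adapted from expert context are deterministic. Require also that each of these two families produces $y\sim P$ when pooled over tasks. Let $\Delta_P(n,N)$ be the price of this class.

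**Corollary 1.** *If $I_P>0$, $n\to\infty$ and $N/n\to\infty$, then*
$$\sqrt{\Gamma_P}-o(1)\ \le\ \frac{\Delta_P(n,N)}{\sqrt{I_P\,n/(2N)}}\ \le\ \sqrt{G_P-1}+o(1).$$
*Moreover, $\sqrt{G_P}\le\sqrt{\Gamma_P}+1$.*

Arbitrary shifts in the transitions therefore raise the leading constant by a factor of at most $1+\Gamma_P^{-1/2}$.

## 4. ICS: In-Distribution Context Search

### 4.1 Online Adaptation Framework

**Algorithm 1 (ICS).** The inputs are a learner $\mathbb A$, policies $\pi_c,\pi_e$, budgets $N_1,N_2$ and a positive score $e(\psi,\tau)$.

1. *Reference stage.* Run $\pi_c$ to obtain episodes $z_1,\dots,z_{N_1}$.
2. For every ordered $n$-tuple $j$ of distinct indices, form the context $z_j$ and compute $\psi_j=\mathbb A(z_j)$.
3. *Evaluation stage.* Run $\pi_e$ to obtain episodes $\tau_1,\dots,\tau_{N_2}$.
4. Return $\psi_j$ with probability proportional to $\prod_t e(\psi_j,\tau_t)$.

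An observer who knew $\mu_\kappa$ could extract an expert context from the reference episodes by rejection sampling. The law of that observer's choice is within about $nI(\pi_c)$ nats of the uniform distribution on tuples. Step 4 competes with every such law, without identifying the in-distribution episodes.

### 4.2 Scoring a Context

For Theorem 1(i), use
$$e(\psi,\tau)=1+\lambda\frac{\psi(\tau)}{\pi_e(\tau)}R(\tau),\qquad \lambda=\sqrt{\frac{2D}{S(\pi_e)N_2}}.\tag{1}$$
For Theorem 1(ii), use
$$e(\psi,\tau)=1+\lambda\frac{\psi(\tau)-\pi_b(\tau)}{\pi_e(\tau)}\Big(R(\tau)-\frac12\Big),\qquad \lambda=\min\bigg\{\frac1B,\sqrt{\frac{8D}{\Gamma(\pi_e,\pi_b)N_2}}\bigg\}.\tag{2}$$
The behavior policies enter only through the tuning of $\lambda$ and the budgets.

**Contexts made of transitions.** Suppose that the tasks are MDPs with known shared transitions, that policies ignore observed rewards, and that the return is the average of per-step rewards in $[0,1]$. A transition from a uniformly random step then has law $d^\pi(h,s,a)M_\kappa(r,s'\mid h,s,a)$, where $d^\pi$ is the occupancy measure. The proof of Theorem 1 uses only this product form. It therefore also holds for contexts of $n$ independent transitions, with occupancy ratios in place of episode ratios.

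### 4.3 The Search Cannot Be Avoided

Call a method *black-box* if it learns about the problem only through online episodes and calls to $\mathbb A$ on contexts of its choice.

**Proposition 1.** *Let $v\ge3$ and $\zeta>0$. For every black-box method with $N$ episodes and at most $q$ calls, there is a one-step problem with $v$ actions and an optimal deterministic behavior policy on which*
$$J_{\rm off}-J_{\rm on}\ge\frac12\Big(1-\frac1v\Big)-q\Big(\frac2{v+1}\Big)^n-\zeta .$$

On these problems, ICS achieves any fixed positive gap with $O(nv\log v)$ episodes. A black-box filter that calls the learner once per episode needs $\Omega(((v+1)/2)^n)$ episodes to achieve gap $1/4$, whatever uncertainty score it uses.

## 5. Didactic Examples

**Uniform experts.** The basic example of Wang et al. has one step and $v$ equally likely expert actions. Let both $\nu_b$ and $\nu_a$ be this distribution. Then
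$$C_0=v,\qquad I=\ln v,\qquad \Gamma=G_P-1=v-1,\qquad \Delta_0=1-1/v.$$
As $n\to\infty$, fewer than $v$ episodes per demonstration gain nothing in the worst case. When $N/n\to\infty$, the price is asymptotic to $\sqrt{(v-1)n\ln v/(2N)}$.

**Rare experts.** Now give $v-2$ of the actions probability $v^{-4}$ each, and split the rest equally between the other two. As $v\to\infty$, we have $I\to\ln2$, $\Gamma\to1$ and $\Delta_0\to1/2$, while $C_0=v$.

Cauchy–Schwarz gives $\Phi(t)\le\sqrt{\Gamma t}$. By Theorem 2, the limiting price is about $1/2$ at $r=0.99v$ and is $O(v^{-1/2})$ at $r=1.01v$. Very rare behavior can thus cause an abrupt transition.

## 6. Related Work

**Offline meta-RL.** BOReL (Dorfman et al., 2021) and SMAC (Pong et al., 2022) adapt online with the help of reward relabeling or additional interaction. Gao et al. (2023) and Qian et al. (2026) train task representations that are less sensitive to the behavior policy. The latter still find that methods generally do better with offline context. Wang et al. (2023) prove that some task hypothesis generates in-distribution episodes as the dataset grows. They do not bound the number of online episodes needed to match expert context.

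**Theory of adaptation.** Ye et al. (2023) and Mutti and Tamar (2024) bound test-time regret when training environments can be explored or are known. Balazadeh et al. (2024) derive a prior from demonstrations of noisily rational experts. Huang et al. (2025) analyze the role of coverage in best-of-$N$ sampling. Our comparator is an arbitrary given learner, for which we assume no model class.

**Reductions.** The closest technical work is by Hopkins et al. (2024). They reduce agnostic to realizable learning by running a learner on all labelings or subsets of a sample and validating the outputs. Algorithm 1 takes its two-stage form from them, and that idea combined with importance sampling already yields a bound under uniform coverage. Our contributions are the information-level analysis under task-dependent behavior, the burn-in, and the converses that match for each profile.

**Tools.** Lemma 1 is a finite-pool form of channel simulation (Harsha et al., 2010). Lemma 2 is a PAC-Bayesian argument (Catoni, 2007), and score (1) is logarithmic smoothing (Sakhi et al., 2024). The recursion in Lemma 3 resembles variance-optimal data collection (Mukherjee et al., 2022).

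Random advice is a classical source of lower bounds (Cesa-Bianchi et al., 1997). Chase et al. (2025) prove the optimal worst-case order of regret for bandits with expert advice. Lemma 5 uses moments of order $1+\gamma$ in the manner of Arimoto (1973). Theorem 3 combines secret sharing (Shamir, 1979) with the device of hiding a hypothesis in rare samples, as in Ben-David et al. (2023).

## 7. Conclusion

Under coverage, online episodes can replace expert context for any learner. With shared dynamics, the worst-case cost consists of a burn-in set by coverage and an estimation term whose leading constant we have determined.

Theorem 2 is asymptotic in $n$, and its middle regime is not exact. The lower bounds use large side observations and rewards that depend on whole episodes, so structured problems may be easier. We report no experiments. The main remaining question is which properties of a learner make the search over contexts efficient.

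## A. Theory

### A.1 Main Results in Section 3.2

We may assume that the quantities in the relevant bound are finite. Let $u$ be the uniform distribution on ordered $n$-tuples of distinct indices in $\{1,\dots,N_1\}$.

**Lemma 1 (The pool contains an expert context).** *Fix $\kappa$, and let $P=M_\kappa\mu_\kappa$ and $Q=M_\kappa\pi_c$. For $z\sim Q^{N_1}$ there is a conditional distribution $q(j\mid z)$ such that, with $j\sim q(\cdot\mid z)$,*
$$\mathrm{TV}(\mathrm{law}(z_j),P^n)\le nP(\rho>C)+e^{-\gamma^2k/4},$$
$$\mathbb E\,\mathrm{KL}(q(\cdot\mid z)\|u)\le n\big(\mathrm{KL}(P\|Q)+\gamma+n/k\big)+1 .$$

*Proof.* **Clipping.** Here $\rho=dP/dQ$. Let $a=\mathbb E_Q(\rho-C)_+\le P(\rho>C)$. If $a=0$, set $\rho'=\rho$. Otherwise choose $t\in(0,1]$ with $\mathbb E_Q(t-\rho)_+=a$. This is possible by continuity, since $\mathbb E_Q(1-\rho)_+=\mathbb E_Q(\rho-1)_+\ge a$. Let $\rho'$ be $\rho$ clipped to $[t,C]$.

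Then $P'=\rho'Q$ is a probability distribution with $\mathrm{TV}(P,P')=a$. When $a>0$, the tangent-line inequality for $w\ln w$ at $\rho'$ gives
$$\mathrm{KL}(P\|Q)-\mathrm{KL}(P'\|Q)\ge a\ln(C/t)\ge0.$$

**Selection.** Accept each $z_i$ independently with probability $\rho'(z_i)/C$. The number accepted is binomial with mean $(1+\gamma)k$. By Chernoff's bound, it is less than $k$ with probability at most $e^{-\gamma^2k/4}$. In that case draw $j$ from $u$. Otherwise draw $j$ uniformly among the tuples of distinct accepted indices.

Given the acceptance pattern, the accepted episodes are i.i.d. from $P'$. This proves the first claim.

**Entropy.** Write $q=q_0+bu$, where $b$ is the conditional probability of fewer than $k$ acceptances. With $(k)_n=k(k-1)\cdots(k-n+1)$,
$$\frac{q_0(j\mid z)}{u(j)}\le\frac{N_1^n}{C^n(k)_n}\prod_{i\in j}\rho'(z_i)\le e^{n(\gamma+n/k)}\prod_{i\in j}\rho'(z_i).$$
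The last step uses
$$\ln\frac{k^n}{(k)_n}\le\int_0^n-\ln(1-w/k)\,dw\le\frac{n^2}k.$$
By convexity of relative entropy,
$$\mathrm{KL}(q\|u)\le\sum_jq_0\ln\frac{q_0}u-(1-b)\ln(1-b).$$
The last term is at most $1$. Given at least $k$ acceptances, $z_j\sim(P')^n$. Hence the sum has expectation at most $n(\mathrm{KL}(P'\|Q)+\gamma+n/k)$. ∎

**Lemma 2 (Selecting a context).** *Let $\lambda>0$. Suppose there are numbers $b_\kappa$ and $\varepsilon_\kappa(\psi)$ such that, for all tasks $\kappa$, all outputs $\psi$ of $\mathbb A$, and $\tau\sim M_\kappa\pi_e$,*
$$\ln\mathbb E\,e(\psi,\tau)\le\lambda(J_\kappa(\psi)-b_\kappa),\qquad 
\mathbb E\ln e(\psi,\tau)\ge\lambda(J_\kappa(\psi)-b_\kappa-\varepsilon_\kappa(\psi)).$$
*If $J_\kappa-\varepsilon_\kappa$ takes values in an interval of length $W$, then Algorithm 1 satisfies*
$$J_{\rm off}-J_{\rm on}\le\mathbb E\,\varepsilon_\kappa(\mathbb A(\boldsymbol c))+\frac D{\lambda N_2}+W\delta .$$

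*Proof.* Condition on $\kappa$ and $z$. Put
$$E_j=\prod_te(\psi_j,\tau_t),\qquad Z=\sum_ju(j)E_j,\qquad g_j=J_\kappa(\psi_j)-b_\kappa.$$
Let $\hat\jmath$ be the selected index. The first hypothesis gives
$$1\ge\mathbb E\sum_ju(j)E_j\exp(-\lambda N_2g_j)=\mathbb E\big[Z\exp(-\lambda N_2g_{\hat\jmath})\big].$$
By Jensen's inequality, $\lambda N_2\,\mathbb Eg_{\hat\jmath}\ge\mathbb E\ln Z$.

For the distribution $q$ of Lemma 1, Jensen's inequality also gives $\ln Z\ge\sum_jq(j\mid z)\ln E_j-\mathrm{KL}(q\|u)$. The second hypothesis now yields
$$\mathbb EJ_\kappa(\psi_{\hat\jmath})\ge\sum_jq(j\mid z)\big(J_\kappa(\psi_j)-\varepsilon_\kappa(\psi_j)\big)-\frac{\mathrm{KL}(q\|u)}{\lambda N_2}.$$
Average over $z$. Replacing $z_j$ by an expert context costs at most $W$ times their total variation distance. Apply Lemma 1 and average over $\kappa$. ∎

**Proof of Theorem 1.**

*Part (i).* Score (1) has mean at most $1+\lambda J_\kappa(\psi)$. Let $V=\sum_\tau M_\kappa\psi^2/\pi_e$. For $w\ge0$ we have $\ln(1+w)\ge\max\{0,w-w^2/2\}$. Lemma 2 therefore applies with
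$$b_\kappa=0,\qquad \varepsilon_\kappa(\psi)=\min\{J_\kappa(\psi),\lambda V/2\},\qquad W=1.$$
The gap is at most $\lambda S(\pi_e)/2+D/(\lambda N_2)+\delta$. Substituting $\lambda$ proves the claim.

*Part (ii).* Write score (2) as $1+w$, and let $V=\sum_\tau M_\kappa(\psi-\pi_b)^2/\pi_e\le2B$. Then
$$|w|\le\lambda B/2\le\tfrac12,\qquad \mathbb Ew=\lambda(J_\kappa(\psi)-J_\kappa(\pi_b)),\qquad \mathbb Ew^2\le\lambda^2V/4.$$
For $|w|\le\frac12$ we have $\ln(1+w)\ge w-w^2(\frac12+|w|)$. Lemma 2 applies with $b_\kappa=J_\kappa(\pi_b)$ and $\varepsilon_\kappa=\lambda(1+\lambda B)V/8\le\frac12$. The gap is at most
$$\frac{\lambda(1+\lambda B)\Gamma(\pi_e,\pi_b)}8+\frac D{\lambda N_2}+2\delta .$$
In either case of the minimum defining $\lambda$, this is at most the stated bound. ∎

### A.2 Upper Bounds in Section 3.3

For a nonnegative function $s(y)$, define $V$ backward on the tree of histories.

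- At a leaf, $V(y)=s(y)$.
- Before an action, $V(h)=\sum_aV(ha)$.
- Before an observation, $V(h)^2=\sum_oM(o\mid h)V(ho)^2$.

Write $\|s\|$ for the value at the root. It is monotone and subadditive in $s$. Let $\pi^*(a\mid h)=V(ha)/V(h)$, with any choice when $V(h)=0$.

**Lemma 3.** *We have $\inf_\pi\langle s^2/\pi\rangle=\langle s^2/\pi^*\rangle=\|s\|^2$. Moreover, $\langle\pi s^2/(\pi^*)^2\rangle\le\|s\|^2$ for every policy $\pi$.*

*Proof.* Use backward induction. At observation nodes, both statements follow by averaging. At an action node, Cauchy–Schwarz shows that $\sum_aV(ha)^2/\pi(a\mid h)$ has minimum $V(h)^2$, attained by $\pi^*$. For the second statement,
$$\sum_{a:V(ha)>0}\pi(a\mid h)\frac{V(ha)^2}{\pi^*(a\mid h)^2}\le V(h)^2.\qquad∎$$

In particular, $\Gamma=\|\sigma\|^2$.

**Upper bound in Theorem 2(iii).** Fix $\gamma\in(0,1]$. Take $\pi_c=\bar\mu$, so that $I(\pi_c)=I$ and $\rho$ is at most a constant $C'$ depending only on the profile.

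Take $\pi_b=\bar\psi$. Mixing $\pi^*$ with a little of the uniform policy gives a full-support $\pi_e$ with $\Gamma(\pi_e,\pi_b)=\langle\sigma^2/\pi_e\rangle\le(1+\gamma)\Gamma$. Every policy is at most $B\pi_e$, where $B=1/\min_y\pi_e(y)$.

Set $k=\lceil\sqrt{nN}\rceil$, $N_1=\lceil(1+\gamma)C'k\rceil=o(N)$ and $N_2=N-N_1$. Then $D=n(I+\gamma+o(1))$. Both $BD/N_2$ and $\delta=e^{-\gamma^2k/4}$ are $o(\sqrt{n/N})$. Apply Theorem 1(ii), and let $\gamma$ tend to zero sufficiently slowly. ∎

**Upper bound in Theorem 2(ii).** For $a\ge0$ define
$$h_a(d)=\max_{|w|\le1/2}(dw-aw^2)=\begin{cases}d^2/(4a),&|d|\le a,\\ |d|/2-a/4,&|d|>a.\end{cases}$$
The Lagrangian of $\Phi(t)$ is $st+\mathbb E\langle(\psi-\pi_b)f-s\pi_ef^2\rangle$. It is concave in $f$ on a compact box, and affine in $(\pi_b,s,s\pi_e)$ on a convex set. The minimax theorem gives
$$\Phi(t)=\inf_{s>0,\pi_b,\pi_e}\big\{st+\mathbb E\langle h_{s\pi_e}(\psi-\pi_b)\rangle\big\}.\tag3$$

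Fix $s,\pi_b,\pi_e$ and put $\lambda=1/s$ and $a(y)=s\pi_e(y)$. For a candidate $\psi$, let $d=\psi(\cdot\mid x)-\pi_b$, and let $\tilde d$ be $d$ clipped to $[-a,a]$. Define
$$m(\psi)=\tfrac12\mathbb E_x\langle(|d|-a)_+\rangle,\qquad 
e(\psi,\tau)=\Big(1+\frac{\tilde d(y)}{a(y)}\big(R-\tfrac12\big)\Big)\exp(-\lambda m(\psi)).$$
This score uses $M$ and the law of $x$, as the definition of $\Delta$ permits.

Write the first factor as $1+w$. Then $|w|\le\frac12$ and $\mathbb Ew^2\le\lambda\,\mathbb E_x\langle\tilde d^2/(4a)\rangle$. Since $\langle d\rangle=0$, the quantity $\mathbb Ew/\lambda$ differs from $J_\kappa(\psi)-J_\kappa(\pi_b)$ by at most $m(\psi)$.

Using $\ln(1+w)\ge w-w^2$, we can apply Lemma 2 with $b_\kappa=J_\kappa(\pi_b)$ and
$$\varepsilon_\kappa(\psi)=\mathbb E_x\Big\langle\frac{\tilde d^2}{4a}+(|d|-a)_+\Big\rangle\le\min\big\{2,\ 2\,\mathbb E_x\langle h_a(d)\rangle\big\}.$$
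Optimizing by (3) gives
$$\Delta(n,N)\le2\Phi\big(D/(2N_2)\big)+3\delta.$$

By compactness, some policy $\pi_0$ attains $C_0$. Put $\omega=(r-C_0)/(r+C_0)$ and $\pi_c=(1-\omega)\pi_0+\omega\bar\mu$. Then
$$\rho\le C':=(r+C_0)/2,\qquad I(\pi_c)\le I+\ln(1/\omega).$$
Take $k=n$ and $N_1=\lceil(1+\gamma)C'n\rceil$ for a small $\gamma$. Let $n\to\infty$ and then $\gamma\to0$. We obtain $\delta\to0$, and the limit of $D/(2N_2)$ is at most $(I+1+\ln(1/\omega))/(r-C_0)$.

Scaling $f$ shows that $\Phi(t)\le\Phi(bt)\le\sqrt b\,\Phi(t)$ for $b\ge1$. Hence $\Phi$ is continuous on $(0,\infty)$, and the upper bound follows. If $I\ge1$ and $r\ge3C_0$, the two arguments of $\Phi$ in the theorem differ by a factor of at most $6(2+\ln2)<17$. Finally, $2\sqrt{17}<9$. ∎

### A.3 Lower Bounds in Section 3.3

**A random code.** Fix an integer $L$ and any coupling of $\nu_b$ and $\nu_a$. Let the side observation be a list $x=(\mu_\theta,\psi_\theta)_{\theta=1}^L$ of independent draws from this coupling. A new list is drawn in each episode.

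The task contains a uniformly random index $\theta$. Its behavior policy plays the listed $\mu_\theta$. The learner estimates an index $\hat\theta$ and returns the policy that plays the listed $\psi_{\hat\theta}$. Every such problem has the required profile, whatever its rewards and estimator.

Put $K=\langle1\rangle$. For a function $g(\mu,\psi,y)$, write $g_\theta=g(\mu_\theta,\psi_\theta,\cdot)$ and $\bar g=\mathbb Eg_\theta$. For a policy $\pi$ that may depend on $x$, define
$$u^g_\theta(\pi)=\mathbb E_x\langle\pi(g_\theta-\bar g)\rangle.$$

**Lemma 4 (A policy correlates with few indices).** *If $|g|\le F$, then*
$$\mathbb E_x\langle\pi g_\theta\rangle\le\max_{\pi'}\langle\pi'\bar g\rangle+u_\theta^g(\pi),\qquad \sum_\theta u^g_\theta(\pi)^2\le(KF)^2 .$$

*Proof.* The first inequality is immediate. For any vector $w$, independence and $0\le\pi\le1$ give
$$\sum_\theta w_\theta u_\theta^g(\pi)\le\Big\langle\mathbb E_x\Big|\sum_\theta w_\theta(g_\theta-\bar g)\Big|\Big\rangle\le KF\|w\|_2.$$
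Take $w_\theta=u_\theta^g(\pi)$. ∎

**Lemma 5.** *Fix $f(\psi,y)$ with $T=T(f)>0$ and $|f|\le F$. Let $\eta=\eta_n>0$ satisfy $\eta F\le\frac12$. Suppose that, as $n\to\infty$, either*

*(a) $\limsup4\eta^2TN/n<I$, or*

*(b) $\eta\to0$ and $\limsup2\eta^2TN/n<I$.*

*Then $\Delta(n,N)\ge\eta\,(A(f)-o(1))$.*

*Proof.* Put $c=4$ in case (a) and $c=2(1+\gamma)^2$ in case (b). Choose $\gamma\in(0,\frac12)$ so small that, for large $n$,
$$c(1+\gamma)\eta^2TN\le(1-2\gamma)\ln L,\qquad\text{where }L=\lceil e^{(1-\gamma)nI}\rceil.\tag4$$
Use the random code with rewards $R\sim\mathrm{Ber}(\frac12+\eta f_\theta(y))$.

**Demonstrations identify the task.** Write $\mu_{\theta'}^{(i)}$ for the behavior policy listed at index $\theta'$ in demonstration $i$. The learner selects the first index with
$$\prod_{i=1}^n\frac{\mu_{\theta'}^{(i)}(y_i)}{\bar\mu(y_i)}\ge e^{(1-\gamma/2)nI},$$
or index $1$ if there is none.

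The true index passes with probability $1-o(1)$, by the law of large numbers. For a false index the product has mean one, because its entries are independent of the $y_i$. Some false index therefore passes with probability at most $Le^{-(1-\gamma/2)nI}=o(1)$. Hence
$$J_{\rm off}\ge\tfrac12+\eta\big(\mathbb E\langle\psi f\rangle-o(1)\big).\tag5$$

**Online likelihood ratios grow slowly.** Fix an agent. Let $\mathbb E_0$ refer to the environment whose rewards are fair coins. The likelihood ratio of task $\theta$ to this environment after $t$ episodes is
$$\ell_{\theta,t}=\prod_{i\le t}\big(1+2\eta f_\theta^{(i)}(y_i)(2R_i-1)\big).$$
Let $\tilde\ell_{\theta,t}$ be this martingale stopped when it first exceeds $\Lambda=L^{1-\gamma}$. Set
$$\Psi_t=\mathbb E_0\sum_\theta\tilde\ell_{\theta,t}^{\,1+\gamma}.$$
By Jensen's inequality, $\Psi_t\ge L=\Psi_0$.

For a fair sign $\xi$ and $|z|\le2\eta F$, we have, for large $n$,
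$$\mathbb E(1+z\xi)^{1+\gamma}\le1+c\gamma z^2/4.$$
In case (a), this follows from $w^{1+\gamma}\le w(1+\gamma(w-1))$ for $w\ge0$. In case (b), Taylor's theorem bounds the left side by $1+\gamma(1+\gamma)z^2/(2(1-|z|))$, and $z\to0$.

Condition on the past, including the agent's randomness. This determines its next policy $\pi$. Let $a_\theta=\tilde\ell_{\theta,t}^{\,1+\gamma}$ for indices not yet stopped, and $a_\theta=0$ otherwise. Lemma 4 applied to $f^2$ gives
$$\sum_\theta a_\theta\,\mathbb E_x\langle\pi f_\theta^2\rangle\le T\sum_\theta a_\theta+KF^2\Big(\Lambda^{1+\gamma}\sum_\theta a_\theta\Big)^{1/2}.$$
Take expectations, and use $\Psi_t\ge L$ and $\Lambda^{1+\gamma}=L^{1-\gamma^2}$. For large $n$,
$$\Psi_{t+1}\le\Psi_t\Big(1+c\gamma\eta^2\big(T+KF^2L^{-\gamma^2/2}\big)\Big)\le\Psi_t\big(1+c\gamma(1+\gamma)\eta^2T\big).$$
By (4), $\Psi_N\le L^{1+\gamma(1-2\gamma)}$. In the actual problem, the probability that the true index is stopped is therefore
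$$\frac1L\sum_\theta\mathbb E_0\big[\tilde\ell_{\theta,N}\mathbf 1\{\tilde\ell_{\theta,N}>\Lambda\}\big]\le\frac{\Psi_N}{L\Lambda^\gamma}\le L^{-\gamma^2}.$$

**The output gains almost nothing.** Let $w_\theta=\ell_{\theta,N}/L$ if $\theta$ is never stopped, and $w_\theta=0$ otherwise. Then $\mathbb E_0\|w\|_2^2\le\Lambda/L=L^{-\gamma}$. A change of measure and Lemma 4 give
$$\mathbb E\,u_\theta^f(\hat\pi)\le KFL^{-\gamma^2}+\mathbb E_0\sum_\theta w_\theta u_\theta^f(\hat\pi)\le KF\big(L^{-\gamma^2}+L^{-\gamma/2}\big).$$
Thus $J_{\rm on}\le\frac12+\eta(\max_\pi\langle\pi\bar f\rangle+o(1))$, uniformly over agents. Subtract this from (5). ∎

**Lower bounds in Theorem 2(ii) and (iii).** Let $\pi^*$ be the policy of Lemma 3 for $s=\sigma$, and set $f=(\psi-\bar\psi)/\pi^*$. Then $\bar f=0$, $A(f)=\Gamma$ and $T(f)=\Gamma$. Apply Lemma 5(b) with
$$\eta=(1-\zeta)\sqrt{nI/(2N\Gamma)}$$
and let $\zeta\to0$. This proves (iii).

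Small multiples of this $f$ show that $\Phi(t)>0$ for $t>0$. So any maximizer for $\Phi(t)$ has $T(f)>0$. For $t<I/(4r)$, apply Lemma 5(a) to that maximizer with $\eta=1$. Letting $t\uparrow I/(4r)$ proves (ii). ∎

**Proof of Theorem 3.** An agent that outputs the policy attaining $\Delta_0$ loses at most the expected total variation distance, which is $\Delta_0$. This proves the upper bound.

For the lower bound, the minimax theorem gives a function $f$ with $|f|\le\frac12$ and $A(f)=\Delta_0$.

**An event that is rare online.** We claim that some $\varphi(\mu,y)\in[0,1]$ satisfies
$$\mathbb E\langle\mu\varphi\rangle=\alpha,\qquad \max_\pi\mathbb E\langle\pi\varphi\rangle\le\beta.$$
Note that $C_\alpha\ge1-\alpha>0$, because $\Pr[\mu\le C\pi]\le C$. Fix $0<C<C_\alpha$ and a policy $\pi$. The event $E=\{\mu(y)>C\pi(y)\}$ has probability greater than $\alpha$. The function $\varphi=\alpha\mathbf 1_E/\Pr(E)$ meets the first condition and has $\mathbb E\langle\pi\varphi\rangle\le\alpha/C$.

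The expression $\mathbb E\langle\pi\varphi\rangle$ is bilinear on compact convex sets. The minimax theorem and $C\uparrow C_\alpha$ prove the claim.

**The problem.** Use the random code with $L$ prime, and identify the indices with $\mathbb F_L$. A task is a uniformly random polynomial $g$ of degree less than $k$, and its index is $\theta=g(0)$.

In each episode, draw $Y\sim\mathrm{Ber}(\frac12+f_\theta(y))$. Independently, *flag* the episode with probability $\varphi_\theta(y)$. A flagged episode carries a share $(b,g(b))$, where $b$ is uniform on $\mathbb F_L\setminus\{0\}$.

Fix $\zeta\in(0,\frac12)$ and let $R=(1-\zeta)Y+\zeta Z$. Here $Z=0$ for an unflagged episode, and otherwise $Z\in(0,1)$ is an injective code of the share. The reward determines $(Y,Z)$ and is within $\zeta$ of $Y$.

The learner interpolates $g$ if it has $k$ shares at distinct points, and otherwise uses index $0$. Put $v_0=\frac12+\max_\pi\langle\pi\bar f\rangle$. As $L\to\infty$ with everything else fixed,
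$$J_{\rm off}\ge v_0+\Delta_0-\Pr[\mathrm{Bin}(n,\alpha)<k]-\zeta-o(1).$$

**The online agent.** Draw the sequence of shares in advance. The first $k-1$ shares are jointly independent of $\theta$. Let $\Xi$ consist of these shares, the $N$ side observations, and the random seeds of the transitions and of the agent. Then $\Xi$ is independent of $\theta$.

Fix a time. If fewer than $k$ flags have occurred, the policy $\pi$ chosen at that time is a function of $\Xi$ and of the string of past flags and values $Y$. There are at most $4^N$ such strings. Applying Lemma 4 to each string gives, for $\chi\in\{f,\varphi\}$,
$$\mathbb E\big[|u_\theta^{\chi}(\pi)|\,\mathbf 1\{\text{fewer than }k\text{ flags so far}\}\big]\le4^NK/\sqrt L=o(1).\tag6$$

Given the task and the past, the next episode is flagged with probability at most $\beta+|u_\theta^\varphi(\pi)|$. Couple the flags, up to the $k$th one, with independent $\mathrm{Ber}(\beta)$ variables. By (6), the probability of reaching $k$ flags is at most $\Pr[\mathrm{Bin}(N,\beta)\ge k]+o(1)$.

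On that event, bound the return by one. Otherwise apply (6) to the output policy with $\chi=f$. This gives
$$J_{\rm on}\le v_0+\Pr[\mathrm{Bin}(N,\beta)\ge k]+\zeta+o(1),$$
uniformly over agents. Let $L\to\infty$ and then $\zeta\to0$. ∎

**Proof of Theorem 2(i).** Choose $\alpha>0$ smaller than every positive atom of the law of $(\mu,y)$. Then $C_\alpha=C_0\ge1$. In Theorem 3, take $k=\lceil n\alpha(1+r/C_0)/2\rceil$. Both binomial probabilities tend to zero, by Chebyshev's inequality. ∎

### A.4 Main Results in Section 3.4

**Proof of Corollary 1.** For the upper bound, take $\pi_c=\pi_P$. The behavior policies are deterministic, so $\rho=1/\pi_P(y)$. This ratio is bounded on the support of $P$, and $I(\pi_c)=I_P$.

Take $\pi_b=\pi_e$ with full support. The adapted policies are deterministic and have pooled law $P$, so
$$\Gamma(\pi_e,\pi_e)=\mathbb E_P[1/\pi_e(y)]-1.$$
This can be made arbitrarily close to $G_P-1$. Theorem 1(ii) places no condition on the dynamics. Apply it with the budgets used for Theorem 2(iii).

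For the lower bound, factor $P=M\pi_P$, where $M$ uses the conditional laws of the observations under $P$. Let $\nu$ be the law of a deterministic policy whose action at each history is drawn independently from $\pi_P$. Then $\psi(y)\sim\mathrm{Ber}(\pi_P(y))$.

The profile $(M,\nu,\nu)$ has $I=I_P$ and $\Gamma=\Gamma_P>0$. Every problem with this profile belongs to the class defining $\Delta_P$. Apply Theorem 2(iii).

Finally, $\sqrt{\pi_P}\le\sqrt{\pi_P(1-\pi_P)}+\pi_P$. Lemma 3 gives $\|\pi_P\|^2\le\langle\pi_P\rangle=1$. Therefore
$$\sqrt{G_P}=\big\|\sqrt{\pi_P}\big\|\le\sqrt{\Gamma_P}+1.\qquad∎$$

### A.5 Omitted Proof in Section 4

**Proof of Proposition 1.** Let the initial state be uniform on $\{1,\dots,X\}$. Draw a uniformly random table $U$ from states to actions. This table defines a problem with one task, whose expert plays $U(x)$. The expert's action pays one, and every other action pays $\mathrm{Ber}(\frac12)$.

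The learner returns the expert policy if its input consists of $n$ distinct states, each with its expert action. Otherwise it returns the uniform policy. Thus $J_{\rm off}\ge1-n^2/X$.

Consider a modified run in which every call returns the uniform policy. With probability at least $1-N^2/X$, its online states are distinct. Given such a run, the entries of $U$ are independent. The largest posterior probability of an entry is:

- $1/v$ at an unseen state;
- $2/(v+1)$ after a success;
- $1/(v-1)$ after a failure.

All three are at most $2/(v+1)$ when $v\ge3$. So the true learner would answer some call differently with probability at most $q(2/(v+1))^n+N^2/X$. Outside this event, the two runs coincide.

The output of the modified run has expected return at most $\frac12+\frac1{2v}+N/X$. Averaged over $U$, the gap is therefore at least
$$\frac12\Big(1-\frac1v\Big)-q\Big(\frac2{v+1}\Big)^n-\frac{n^2+N^2+N}X .$$
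Take $X$ large, and fix a table whose gap is at least this average. ∎
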